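# Verifying Rooted Properties of Unidirectional, Cardinality-Bounded BAUML Models: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvanese, Montali, Estañol and Teniente stated that navigationally compatible first-order μ-calculus properties are decidable over unidirectional, cardinality-bounded UML artifact-centric (BAUML) models. Their proof cuts down the number of artifact instances, translates the model into a data-centric dynamic system, and invokes an abstraction theorem for such systems. We replace these three steps by one ordinary bisimulation. We make explicit two assumptions underlying the original argument. Models have finite control, and their creation tasks, keys and constraints do not couple different instances. Properties are *rooted*: no fixpoint variable crosses the quantifier that selects the instance. The proof also covers invariance of rooted properties, and hence artifact termination. Rootedness is absent from the original statement, and we show that without it verification is undecidable.

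## 1. Introduction

An artifact-centric process model describes both the data of a business and the tasks that change them. Since tasks take inputs from an infinite domain, and any number of artifact instances may run concurrently, such a model has infinitely many states. Its verification is undecidable in general.

Calvanese, Montali, Estañol and Teniente [1] looked for decidability conditions that can be read off UML diagrams. Their main result (Theorem 4.4 of the extended version) concerns models in which navigation is acyclic and every navigated role has bounded cardinality. It states that properties which respect the direction of navigation can be verified by finite-state model checking. The proof first argues that the initial instances and one further instance suffice. It then applies a translation [3] into data-centric dynamic systems (DCDSs), and finally the decidability theorem for state-bounded DCDSs [2].

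In this paper, we give a direct proof. We treat the variables of the property as pebbles placed on objects, so that its quantifiers become modalities. Only boundedly many objects are reachable from the pebbles, and the isomorphism type of this part of the database determines the types that can follow it. All other instances together contribute just a self-loop. Beyond this, we need only textbook facts about the propositional μ-calculus.

The statement in [1] needs two clarifications. First, its proof takes instances to evolve independently, although creation tasks and integrity constraints are formally unrestricted. Section 2 lists the conventions on models that we assume, and we derive independence from them. Second, its proof treats a property as being about one instance, although the grammar allows a fixpoint to select a different instance at every iteration. We call a property *rooted* if no fixpoint variable crosses the selecting quantifier, and we prove the theorem for all rooted compatible properties. As a separate result, we show that the theorem is false without this qualification.

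Section 2 fixes the framework and Section 3 gives an example. Section 4 contains the two theorems. Sections 5 and 6 discuss related work and conclude.

## 2. The BAUML Framework

A BAUML model $\mathcal B$ consists of a class diagram with binary associations, OCL constraints, a state machine for each artifact class, and activity diagrams whose tasks have OCL pre- and postconditions [1]. The lifecycle states of an artifact are its subclasses, and its objects are called *instances*. Classes and associations are either *read-only* or *read-write*. Each attribute holds a value from a countably infinite domain, and values are compared only for equality.

A role is a *target role* if an OCL expression of $\mathcal B$ mentions it. We say that an object *points to* the objects attached to it through target roles. The model is:

- *navigational* if every condition, and every contract except that of the creation task `init`, accesses read-write data only by following roles from the instance being processed;
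- *unidirectional* if it is navigational and no nonempty chain of target roles, inherited ones included, leads from a read-write class to itself or to one of its sub- or superclasses;
- *cardinality-bounded* if it is navigational and every target role has a numeric upper bound.

The proof in [1] relies on instances being independent and individually bounded, but no operational semantics is spelled out there. Independence can fail if, for example, `init` or a constraint inspects other instances. We therefore assume the following throughout.

- **(C1) Finite control.** The control state of an instance, that is, its position in the diagrams, ranges over a finite set.
- **(C2) Read-only data.** The read-only objects form a fixed finite database $D$ and point only to one another.
- **(C3) Local creation and constraints.** Instances are created only by `init`, which reads $D$ and its arguments and builds one instance out of new objects. Keys of read-write objects are opaque names, kept apart from data values and constants, so a uniqueness test just says that an object is new. Task arguments other than the instance are values or keys. The remaining constraints are checked on the data of the acting instance.

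A *snapshot* is a finite set of objects with their most specific classes, attribute values, pointers and, for instances, control states. The model comes with an initial snapshot $s_0$, and all snapshots respect the upper bounds on target roles. The *scope* of an instance is the set of read-write objects reachable from it along pointers, itself included.

The system evolves by interleaving *steps*. In a step, an instance executes one task with some arguments. As the task is navigational, it can do only the following:

- rewrite or delete objects in the scope, where deleting an object also removes the pointers to it;
- add objects with unused names, each reachable from an object of the old scope.

Every pointer it writes leads to $D$, to the old scope, or to a new object. A *creation step* is similar: the old scope is empty, and the new objects are reachable from the new instance.

Whether such a change is legal is decided by evaluating the conditions, contract and constraints on the finite data just described. Since only equality is available, legality is invariant under *renamings*, by which we mean permutations of names and of values that fix those occurring in $D$ or in the expressions of $\mathcal B$.

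## 3. Example

Consider an artifact `Order` with states `Requested` and `Sent`. An order points to at most two `Line` objects, and each line points to a read-only `ItemType`. Initially there are no orders. A requested order can acquire a new line, detach a line without deleting it, or be sent. A sent order does nothing more.

Two features of this model guide our construction. First, detached lines accumulate, so even a single order produces snapshots of unbounded size. We cannot simply discard these lines, since a property may select a line and keep observing it after it is detached. We shall keep whatever is reachable from the variables of the property.

Second, other orders cannot be ignored altogether. The statement "every sent order is still sent after some next step" always holds, because a new order can always be created. It fails if only one order is ever allowed. We shall account for the other orders by a self-loop.

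## 4. Verification of BAUML Models

### 4.1 Verification Logic

The properties of [1] belong to the following fragment of the first-order μ-calculus $\mu\mathcal L_p$:

$$
\begin{aligned}
\Phi ::={}& \mathsf{true}\mid\mathsf{false}\mid A(z)\mid\neg A(z)\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid Z\mid\mu Z.\Phi\mid\nu Z.\Phi\\
&\mid\exists x.A(x)\wedge\Phi\mid\forall x.A(x)\to\Phi\\
&\mid\exists y.r(z,y)\wedge\Phi\mid\forall y.r(z,y)\to\Phi\\
&\mid A(z)\wedge\bigcirc\Phi\mid A(z)\to\bigcirc\Phi .
\end{aligned}
$$

Here $A$ is a class, $r(z,y)$ says that $y$ is attached to $z$ through role $r$, and $Z$ ranges over sets of snapshots. The symbol $\bigcirc$ stands for $\langle-\rangle$ ("after some step") or $[-]$ ("after every step"). In the last row, $z$ must be the only free individual variable of $\Phi$ once fixpoint variables are replaced by the formulae that bind them. The model satisfies a closed formula if $s_0$ does.

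A closed formula is *navigationally compatible* with $\mathcal B$ if:

- it has exactly one quantifier from the second row, which ranges over an artifact or one of its subclasses;
- every other quantifier follows a target role;
- the classes and roles applied to each variable fit its class, up to sub- and superclasses.

We call the subformula starting at the class quantifier the *root*. The property is *rooted* if its root has no free fixpoint variable. Fixpoints inside the root are unrestricted.

Outside the root no individual variable is in scope, so only truth constants, connectives and fixpoints occur there. A rooted property is thus equivalent to $\mathsf{true}$, to $\mathsf{false}$, or to its root, and a Boolean evaluation tells which.

The main application in [1] places one unguarded operator on top of this grammar, namely $\mathsf{AG}\,\Phi=\nu Z.\Phi\wedge[-]Z$ ("in every reachable snapshot"). *Artifact termination* is the conjunction, over all artifacts $A$ with final state $\mathit{term}_A$, of

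$$
\mathsf{AG}\ \forall x.A(x)\to\mu Y.\,\mathit{term}_A(x)\vee(A(x)\wedge\langle-\rangle Y).
$$

We therefore treat $\mathsf{AG}\,\Phi$ along with $\Phi$.

We use three standard facts [12]: fixpoints are the limits of their ordinal approximants, bisimilar nodes satisfy the same propositional μ-calculus formulae, and such formulae can be evaluated effectively on finite Kripke structures.

### 4.2 Rooted Properties

**Theorem 4.1.** *Let $\mathcal B$ be a unidirectional, cardinality-bounded BAUML model obeying (C1)–(C3), and let $\Phi$ be a rooted property navigationally compatible with $\mathcal B$. Whether $\mathcal B$ satisfies $\Phi$, and whether it satisfies $\mathsf{AG}\,\Phi$, are decidable by reduction to finite-state model checking.*

*Proof.* We may assume that no variable is bound twice, and that $\Phi$ is either $\exists x.\chi$ with $\chi=A(x)\wedge\Psi$, or $\forall x.\chi$ with $\chi=\neg A(x)\vee\Psi$.

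*(i) Quantifiers are modalities.* Take one pebble for each individual variable of $\Phi$, and one more, called an *anchor*, for each instance of $s_0$. A *position* is a snapshot with some pebbles placed on objects. The initial position is $s_0$ with the anchors on its instances. Let $G$ be the Kripke structure of the positions reachable by the following edges.

- $\mathsf{step}$: perform a step of $\mathcal B$, removing the pebbles from deleted objects.
- $y{:=}z.r$: move $y$ to an object to which the object carrying $z$ points through $r$.
- $\mathsf{old}$: if $x$ is unplaced, put it on an anchored instance.
- $\mathsf{new}$: if $x$ is unplaced, perform a creation step and put $x$ on the new instance.

A proposition $C(z)$ holds when $z$ lies on an object of class $C$. Read $\chi$ as a propositional formula over $G$: its quantifiers become $\langle y{:=}z.r\rangle$ and $[y{:=}z.r]$, and its temporal operators refer to $\mathsf{step}$ edges.

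This reading agrees with the first-order one, where an unplaced pebble stands for an object absent from the snapshot. To see this, unfold fixpoints into approximants, which captures no variable, and use induction on the resulting formula. The clauses for atoms, connectives and quantifiers coincide. At a temporal operator, the guard ensures that the only free variable denotes a present object. After the step, its pebble is missing exactly when that object is absent.

*(ii) There are finitely many views.* For a position, let $V$ be the set of read-write objects reachable from pebbled objects, these included. The *view* of the position is its restriction to $V\cup D$, with the pebbles. Its *type* is its view up to renaming.

Suppose there are $l$ read-write classes and $k$ target roles, each with upper bound at most $N$. By unidirectionality, a path of read-write objects repeats no class. Hence each object reaches at most $n=(kN+1)^l$ read-write objects, and $V$ has at most $n$ objects per pebble. So there are finitely many types.

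*(iii) A type determines its successors.* Call an instance *followed* if it carries $x$ or an anchor. It then remains followed until it is deleted. Call a $\mathsf{step}$ edge *internal* if a followed instance performs it, and *external* otherwise. In particular, creations along $\mathsf{step}$ edges are external.

Let $U$ be the union of the scopes of the unfollowed instances. Then $U\cap V=\emptyset$ throughout $G$. Indeed, $U$ is initially empty, and pointers leave either set only towards $D$. While the sets are disjoint, an internal or $\mathsf{new}$ edge leaves $U$ untouched and adds only new objects to $V$. An external edge leaves $V$ untouched and adds only new objects to $U$. The remaining edges enlarge neither set.

For each edge label, we can now compute the types of the successors of a position from its type alone.

- The edges $y{:=}z.r$ and $\mathsf{old}$ move a pebble within the view.
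- Internal and $\mathsf{new}$ edges depend only on the view, except that new objects need unused names. A renaming between two views therefore transfers such an edge from one position to the other, once we adjust it to send the new objects to unused names. The resulting views again have the same type. Such an edge involves a fixed number of arguments and at most $n^2$ new objects, so we can list the finitely many candidates up to renaming and test each for legality.
- External edges leave the view unchanged, so only their existence matters. By (C3), whether creation is possible depends only on $D$, and the enumeration above decides it. If creation is possible, every position has an external edge. If it is not, there are no unfollowed instances, and no position has one.

The type also determines the propositions. Mapping each position to its type is therefore a bisimulation from $G$ onto a finite Kripke structure $K$, which we compute by exploration from the initial type.

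*(iv) The reduction.* All instances of $s_0$ are anchored. So $\mathcal B$ satisfies $\exists x.\chi$ (respectively $\forall x.\chi$) iff the initial position satisfies $\langle\mathsf{old}\rangle\chi$ (respectively $[\mathsf{old}]\chi$).

Next, $\mathsf{AG}\,\forall x.\chi$ holds iff every position satisfies $\chi$. This is because any instance of any reachable snapshot can carry $x$, placed by $\mathsf{old}$ at the start or by $\mathsf{new}$ at its creation.

Finally, $\mathsf{AG}\,\exists x.\chi$ holds iff $\langle\mathsf{old}\rangle\chi$ holds after every sequence of $\mathsf{step}$ edges. Sufficiency is clear. For necessity, external edges are loops in $K$, so every type reached by $\mathsf{step}$ edges is also reached by internal edges alone. After such edges all instances are anchored.

Each of these conditions is expressed by a propositional μ-calculus formula at the initial position, and can therefore be checked on $K$. ∎

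### 4.3 Unrooted Properties

We now show that rootedness cannot be dropped. Nothing in this subsection is needed for Theorem 4.1.

A *2-counter machine* is a list of numbered commands, the last of which is $\mathsf{HALT}$. The command $\mathsf{INC}(i,k')$ increments counter $i$ and jumps to $k'$. The command $\mathsf{CDEC}(i,k',k'')$ jumps to $k'$ if counter $i$ is zero, and otherwise decrements it and jumps to $k''$. It is undecidable whether a machine halts when started at command 1 with both counters zero [11].

**Theorem 4.2.** *There is a fixed unidirectional, cardinality-bounded BAUML model obeying (C1)–(C3) over which verification of navigationally compatible properties, not required to be rooted, is undecidable.*

*Proof.* The model has one artifact $A$, no associations, and no data attributes. Every lifecycle transition is a single step. The initial snapshot contains one instance, in state $\mathit{Start}$. The lifecycle consists of a transition from $\mathit{Start}$ to $\mathit{Idle}$ and of four *routes*, where route $j$ has $3j-1$ steps. For $i=1,2$:

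- route $i$ leads from state $C_i$ to state $\mathit{Done}$;
- route $i+2$ starts with the creation step and ends in $C_i$.

Routes 3 and 4 share the state entered on creation. All other intermediate states are distinct. The state after $h$ steps of route $j$ is *marked* if $j\le h\le 3j-2$.

Let $W(x)$ be the disjunction of the marked states, and let $\theta=\exists x.A(x)\wedge W(x)$. A snapshot is *quiet* if all its instances are in $\mathit{Idle}$, $C_1$, $C_2$ or $\mathit{Done}$. The number of instances in $C_i$ represents counter $i$.

We first simulate a machine using unguarded temporal operators and many copies of $\theta$. Put

$$
S_j=\bigwedge_{h=0}^{2j-2}[-]^h\theta .
$$

We claim that, after $j$ steps from a quiet snapshot, $S_j$ holds iff these were the first $j$ steps of route $j$, taken by one instance.

If they were, that instance stays marked for the next $2j-2$ steps. Conversely, suppose $S_j$ holds, and let the marked instances be on routes $j_1,\dots,j_t$. Then $t\ge1$, and $\sum_e j_e\le j$ because becoming marked on route $j_e$ takes $j_e$ steps. Completing these routes falsifies $\theta$ within $\sum_e(2j_e-1)$ steps. Hence

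$$
2j-1\le\sum_e(2j_e-1)\le 2j-t .
$$

This forces $t=1$ and $j_1=j$, and proves the claim.

Now define

$$
\mathit{Run}_j(X)=\langle-\rangle^j\big(S_j\wedge[-]^{2j-1}(\theta\vee X)\big),
\qquad
\mathit{Zero}_i=[-]\bigvee_{j\ne i}\langle-\rangle^{j-1}S_j .
$$

At a quiet snapshot, $\mathit{Run}_j(X)$ says that route $j$ can be executed so as to reach a quiet snapshot satisfying $X$. Indeed, after its first $j$ steps, the only way to falsify $\theta$ in $2j-1$ steps is to complete it. Likewise, $\mathit{Zero}_i$ says that every available step starts a route other than $i$, that is, $C_i$ is empty.

Associate with each command $k$ the equation

$$
X_k=\begin{cases}
\mathit{Run}_{i+2}(X_{k'}) & \text{for }\mathsf{INC}(i,k'),\\
(\mathit{Zero}_i\wedge X_{k'})\vee\mathit{Run}_i(X_{k''}) & \text{for }\mathsf{CDEC}(i,k',k''),\\
\mathsf{true} & \text{for }\mathsf{HALT}.
\end{cases}
$$

On quiet snapshots these are exactly the rules of the machine. In the least solution, $X_k$ thus holds at a quiet snapshot iff the machine halts from command $k$ with the represented counter values. Eliminating the unknowns one at a time by nested least fixpoints (Bekić's principle [13]) gives a formula $H$ for $X_1$.

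It remains to fit $H$ into the grammar. Obtain $H'$ by replacing each $\theta$ with a new fixpoint variable $Z$, and each $\bigcirc\psi$, recursively, with $\mathit{Idle}(x)\wedge\bigcirc(\mathit{Idle}(x)\wedge\psi)$. Let

$$
\Phi=\mu Z.\,\exists x.A(x)\wedge\Big(W(x)\vee\big(\mathit{Start}(x)\wedge\langle-\rangle(\mathit{Idle}(x)\wedge H')\big)\Big).
$$

This formula has one quantifier, its temporal operators are guarded, and it mentions only $A$ and its subclasses. It is therefore navigationally compatible. Note that clause (1) of the definition in [1] accepts every occurrence of a fixpoint variable.

Once the initial instance enters $\mathit{Idle}$, it stays there, and no instance is ever in $\mathit{Start}$ again. On all such snapshots $Z$ coincides with $\theta$. With $x$ denoting the initial instance, the added guards are true there, so $H'$ coincides with $H$. Thus $\Phi$ holds initially iff $H$ holds at the quiet snapshot reached by the step to $\mathit{Idle}$, that is, iff the machine halts. ∎

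The formula $H$ also shows that $\mathsf{AG}$ in Theorem 4.1 cannot be replaced by arbitrary μ-calculus combinations of rooted properties.

## 5. Related Work

The closest work is [1]. The modeling restrictions, the idea that instances are isolated, and the counting argument in part (ii) of our proof all come from it. Its proof relies on a translation into DCDSs [3] and on the abstraction theorem of [2], whose bisimulations carry partial bijections between data domains from one state to the next. Later work extends that theorem to generic state-bounded transition systems [4], and studies soundness of case-centric processes directly in DCDSs [5]. We use none of these results, and we know of no other proof of the theorem of [1].

The techniques we combine are familiar. Quotienting by renamings is symmetry reduction [6, 7]. Reading quantifiers as modalities over assignments is standard in modal logic [8]. Observing a large system through a few components underlies view abstraction [9], from which we borrow the word "view", and local μ-calculus reasoning [14]. Our observation is that, for these models, the view from the pebbles is exact once a self-loop accounts for the other instances.

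Theorem 4.2 follows Esparza and Kiehn [10] in letting a branching-time formula steer non-communicating processes through a counter computation. Here steps are unlabelled and only one quantifier is available, so we identify each operation by how long it keeps an instance marked.

## 6. Conclusions

For unidirectional, cardinality-bounded BAUML models obeying (C1)–(C3), rooted navigationally compatible properties and their invariance can be checked on a finite quotient computed directly from the task contracts. This includes artifact termination, and requires no bound on the number of instances or on the size of snapshots. Without rootedness, verification is undecidable even for a model with no data. It remains to determine which restricted ways of reselecting instances preserve decidability.
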